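# WHICH PROCESSES HAVE A BEST UNBIASED PREDICTOR?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Universal kriging is best among all unbiased predictors when the process is Gaussian. We determine all error laws with a bounded density for which some best unbiased predictor, linear or not, exists for more than a null set of drifts. No independence or smoothness is assumed. The observations must be Gaussian, or else there is a single drift term and their density is exponential on a set that is stable under a cone of translations. For a mixing stationary signal with unknown constant mean, observed in Gaussian white noise, a best unbiased predictor exists at all designs only if the signal is Gaussian. Among transformations of a Gaussian process, only the affine and exponential ones admit such a predictor, even if the squared error may be weighted.

*Key Words and Phrases:* kriging, unbiased prediction, characterization of distributions, Pitman estimator, completeness, velocity averaging.

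## 1. INTRODUCTION

Let $Z$ be a process of the form
$$Z(t)=\sum_{j=1}^p\beta_jB_j(t)+\varepsilon(t),$$
where the drift functions $B_j$ and the law of the centered $L_2$ process $\varepsilon$ are known, and $\beta$ is unknown. We wish to predict $Z(s)$ from $Z(t_1),\dots,Z(t_n)$. Cox (2004) proved that for Gaussian $\varepsilon$ the universal kriging predictor is the best unbiased predictor (BUP): for every $\beta$ it has the least mean squared error among all unbiased predictors. He obtained an analogue for log-Gaussian processes under a weighted loss. Both proofs rest on a complete sufficient statistic, and he asked which other prediction problems can be treated in this way.

We answer this question for the model above, and the answer covers every way in which a BUP might arise. Suppose the observed errors have a bounded joint density. Then, with two exceptions, **for almost every drift there is no best unbiased predictor at all**. In the first exception the observations are Gaussian. In the second, $p=1$ and the density is exponential on a set such as an orthant. This case includes autoregressions with exponential innovations, and its BUP is nonlinear. In both cases we also determine the possible regressions of $Z(s)$ on the data, so that the condition is necessary and sufficient.

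A statement about almost every drift does not cover ordinary kriging, where the mean is constant, so we treat that case separately for a stationary signal in Gaussian noise. We also show that Cox's weighting of the loss in the log-Gaussian case cannot be avoided, and that no weight works for any other nonlinear transformation.

The closest earlier work concerns estimation. Kagan, Linnik and Rao (1965, 1973) characterized the normal law by optimality of the sample mean or of least squares under independent errors. Eberl (1983) allowed some dependence, again with a linear estimator. Takeuchi (1973) and Bondesson (1975) studied the existence of a possibly nonlinear uniformly minimum variance unbiased estimator (UMVUE) of location from an i.i.d. sample, and Ferguson (1962) found the exponential families that have a location parameter. These results use either a product density or a prescribed form of the optimal statistic. Neither is available here.

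Our method is to differentiate the condition for optimality with respect to the drift. The density need not even be continuous, but for almost every drift its integrals over parallel subspaces have half a derivative. This is the velocity averaging effect of Golse, Lions, Perthame and Sentis (1988). Half a derivative is just enough to discard quadratic remainders, much as fractional smoothness is used by Constantin, E and Titi (1994). What remains is a differential equation whose only solutions are the normal and gamma laws.

Section 2 fixes notation and Section 3 contains the classification. Constant means are treated in Section 4 and transformations in Section 5.

## 2. MATHEMATICAL FRAMEWORK

With $X=(Z(t_1),\dots,Z(t_n))$ and $Y=Z(s)$, the model is
$$X=\xi\beta+\varepsilon,\qquad Y=\eta\beta+\varepsilon_0, \tag{2.1}$$
where $\xi$ is $n\times p$ of rank $p$, $1\le p<n$, and $\eta$ is $1\times p$. The law of $(\varepsilon,\varepsilon_0)$ is known, with mean zero and finite second moments, and $\varepsilon$ has a density $f$. Put
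$$K=\mathrm{Cov}(\varepsilon),\qquad A=\mathrm{Cov}(\varepsilon_0,\varepsilon)K^{-1},\qquad m(z)=E[\varepsilon_0\mid\varepsilon=z].$$
The kriging predictor is $\delta_0=\eta\hat\beta+A(X-\xi\hat\beta)$, where $\hat\beta$ is the generalized least squares estimator.

A predictor is a statistic $\delta(X)$ that is square integrable for every $\beta$. It is unbiased if $E_\beta\delta=E_\beta Y$ for all $\beta$. It is a BUP if, in addition, it minimizes $E_\beta(Y-\delta)^2$ among unbiased predictors for all $\beta$. Let $\mathcal H$ be the set of square integrable statistics with mean zero for all $\beta$. Expanding the risk of $\delta+th$ shows that an unbiased $\delta$ is a BUP if and only if
$$E_\beta[(Y-\delta(X))h(X)]=0\qquad\text{for all }\beta\text{ and all }h\in\mathcal H, \tag{2.2}$$
and that a BUP is almost surely unique. This criterion is standard; see Bosq and Blanke (2007, Chapter 1).

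The criterion is affine in $(\eta,\delta)$. So for fixed $\xi$, the $\eta$ that admit a BUP form an affine subspace, possibly empty. Call $\xi$ **favorable** if every $\eta$ admits a BUP. If $\xi$ is not favorable, almost no $\eta$ does.

Choose linear maps $\Lambda:\mathbb R^n\to\mathbb R^p$ and $\Pi:\mathbb R^n\to\mathbb R^{n-p}$ such that $\Lambda\xi=I$ and $\ker\Pi$ is the column space of $\xi$. Define
$$V=\Lambda\varepsilon,\qquad R=\Pi\varepsilon=\Pi X,\qquad u(r)=E[V\mid R=r],\qquad T=V-u(R).$$
Then $\tilde\beta=\Lambda X-u(R)=\beta+T$ is Pitman's estimator, and the data are equivalent to $(\tilde\beta,R)$. Let $\rho$ be the density of $R$. Let $\phi$ and $\Sigma$ be the characteristic function and covariance matrix of $T$. Since $T$ has a density, $\Sigma$ is nonsingular. Since $E|T|^2\le E|V|^2$, we have $|\phi-1|<1/2$ on the ball
$$\Omega=\{\omega\in\mathbb R^p:|\omega|^2E|V|^2<1\}.$$

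Finally, call a nonempty open set $C\ne\mathbb R^n$ an **upper set** if the convex cone $\{v:C+tv\subset C\text{ for all }t>0\}$ has nonempty interior $\Gamma$. For $v\in\Gamma$ put
$$\tau_v(z)=\sup\{t:z-tv\in C\}.$$
If $z'-z+tv\in\Gamma$, then $\tau_v(z')\ge\tau_v(z)-t$. Hence $\tau_v$ is finite and Lipschitz. Also $C=\{\tau_v>0\}$ is the region above a Lipschitz graph, so it is connected and has a null boundary. The same inequality gives, for some $c>0$,
$$\tau_v(z+tw)\ge\tau_v(z)+ct\qquad(t>0), \tag{2.3}$$
uniformly for $w$ in a compact subset of $\Gamma$.

## 3. BEST UNBIASED PREDICTION FOR GENERAL PROCESSES

The following theorem is our main result. "Non-null" means not contained in a set of Lebesgue measure zero.

**Theorem 3.1.** *Suppose $f$ is bounded. The set of favorable $\xi$ is non-null if and only if one of the following holds.*

**(G)** *$\varepsilon$ is normal, and $m(z)=Az+\gamma(z^TK^{-1}z-n)$ a.e. for some constant $\gamma$.*

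**(E)** *$p=1$, $f(z)=c\,e^{-a\cdot z}1_C(z)$ a.e. for an upper set $C$, a vector $a$ and a constant $c$, and $m(z)=Az$ a.e. on $C$.*

*In case (G) every $\xi$ is favorable, and the BUP is*
$$\delta_0+\gamma\{(X-\xi\hat\beta)^TK^{-1}(X-\xi\hat\beta)-(n-p)\}.$$
*In case (E) every $\xi\in\Gamma\cup(-\Gamma)$ is favorable and almost no other $\xi$ is. For $\xi\in\Gamma$ the BUP is*
$$\eta\tilde\beta+A(X-\xi\tilde\beta),\qquad\tilde\beta=\tau_\xi(X)-1/(a\cdot\xi).$$

For an example of (E), let $\varepsilon(0)=0$ and $\varepsilon(t)=\alpha\varepsilon(t-1)+E_t-1$ with independent standard exponential $E_t$. Observe at times $1,\dots,n$ and predict at time $n+1$. Then $\Gamma=\{v:v_t>\alpha v_{t-1},\ 1\le t\le n\}$, with $v_0=0$.

*Proof.* We use Lemmas 3.2–3.4 below and two elementary facts. First, a non-null set of vectors contains a basis and does not lie in the zero set of a nonzero polynomial. Second, a measurable function on a parallelepiped that is a polynomial of bounded degree along almost every line parallel to an edge is a.e. a polynomial. This follows from Lagrange interpolation and Fubini's theorem, one variable at a time.

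*Sufficiency.* In case (G), $\tilde\beta=\hat\beta$, and $T$ is normal and independent of $R$. In case (E) with $\xi\in\Gamma$, write
$$f(z)=c\,e^{-a\cdot(z-\tau_\xi(z)\xi)}\;e^{-(a\cdot\xi)\tau_\xi(z)}1\{\tau_\xi(z)>0\}.$$
The first exponential depends only on $\Pi z$. So $a\cdot\xi>0$, and $\tau_\xi(\varepsilon)$ is exponential with rate $a\cdot\xi$ and independent of $R$. This gives the formula for $\tilde\beta$.

In both cases $\tilde\beta$ is complete and sufficient, and $m(\varepsilon)=m_1(T)+m_2(R)$ with centered summands. The stated predictor is $\delta=\eta\tilde\beta+m_2(R)$, and
$$E_\beta[Y-\delta\mid X]=\eta(\beta-\tilde\beta)+m_1(\tilde\beta-\beta)$$
is a function of $\tilde\beta$ with mean zero. As in Cox's argument, completeness gives $E[h\mid\tilde\beta]=0$ for $h\in\mathcal H$, and (2.2) follows. Changing the sign of $\xi$ does not affect favorability.

*Necessity.* By Lemma 3.3, for almost every favorable $\xi$ the vector $T$ is independent of $R$ and is of normal or gamma type. At least one type occurs for a non-null set of $\xi$.

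*The normal type.* Let $\mathcal V$ be the set of first columns of these $\xi$. It is non-null. Up to null sets, $\{f>0\}$ is invariant under translation along each $v\in\mathcal V$, so $f>0$ a.e. Along almost every line parallel to $v\in\mathcal V$, $\log f$ is a quadratic whose leading coefficient depends only on $v$. So $\log f$ is a.e. a polynomial, and $v^T\nabla^2\log f(z)v$ does not depend on $z$ for $v\in\mathcal V$. The Hessian is therefore constant, and $\varepsilon$ is normal.

To find $m$, change coordinates so that $K=I$. By Lemma 3.2(c), $\partial_v\partial_wm=0$ as a distribution whenever $v$ lies in the column space of a favorable $\xi$ and $w$ is orthogonal to that space. Thus for any test function $\theta$, the symmetric matrix $H=\int m\nabla^2\theta$ leaves that column space invariant. This is the polynomial condition $\operatorname{rank}(\xi,H\xi)\le p$, so it holds for all $\xi$. Hence $H$ is a multiple of $I$.

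It follows that $\nabla^2m=\mu I$ for a distribution $\mu$. Taking $i\ne k$ gives $\partial_k\mu=\partial_i(\partial_i\partial_km)=0$, so $\mu$ is constant. The conditions $Em(\varepsilon)=0$ and $\mathrm{Cov}(m(\varepsilon),\varepsilon)=AK$ now give (G).

*The gamma type: the density.* Here $p=1$. Orient each $\xi$ of this type so that $T$ is bounded below, and let $\mathcal V$ be the resulting non-null set of vectors. Put $C_0=\{f>0\}$. The vectors $v$ for which $C_0+tv\subset C_0$ up to a null set, for each $t>0$, form a convex cone containing $\mathcal V$. Its interior $\Gamma$ is nonempty. We discard the null set $\mathcal V\setminus\Gamma$.

Let $C$ be the set of points having a neighborhood in which $C_0$ has full measure. Then $C$ is open, $C\neq\mathbb R^n$, and $C+\Gamma\subset C$. By Fubini's theorem, the pairs $(z,z')$ with $z\in C_0$, $z'\notin C_0$ and $z'-z\in\Gamma$ form a null set. So $z+\Gamma\subset C$ for every density point $z$ of $C_0$. Thus $C$ is an upper set whose closure contains almost all of $C_0$. It agrees with $C_0$ up to a null set, and its cone is $\Gamma$.

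For $v\in\mathcal V$, on almost every line parallel to $v$, the function $f$ is proportional to a gamma density in $\tau_v$ whose parameters depend only on $v$. Apply Lemma 3.4 to $\log f$. If $C$ were a half-space, the resulting $f$ would not be integrable along any line in $C$ parallel to the boundary. So $C$ is not a half-space, and $f=ce^{-a\cdot z}1_C$. Since $\varepsilon$ is then not normal, we have also shown that almost every favorable $\xi$ lies in $\Gamma\cup(-\Gamma)$.

*The gamma type: the regression.* After changing the sign of a coordinate if necessary, $v=(1,-S)$ is favorable and lies in $\Gamma$ for a non-null set of $S\in\mathbb R^{n-1}$. Write
$$z=(x,y),\qquad r=y+Sx,\qquad \tau=\tau_v(z)=x-x_0(r).$$
The function $x_0$ is Lipschitz and not affine, and $z\mapsto(\tau,r)$ preserves Lebesgue measure. Take smooth compactly supported functions $h$ on $(0,\infty)$ and $k$ on $\mathbb R^{n-1}$, each with integral zero, and put
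$$J(S)=\int_C m(z)h(\tau)k(r)\,dz.$$
At favorable $S$, Lemma 3.2(c) gives $m=m_1(\tau)+m_2(r)$, so $J(S)=0$.

If $s$ is added to $S_i$, then $r$ becomes $r+sxe_i$, and $\tau$ becomes the solution $\tau'$ of $x-\tau'=x_0(r+s\tau'e_i)$. Hence $\tau$ is locally Lipschitz in $S$, and $\partial\tau/\partial S_i=-\tau\,\partial_ix_0(r)$ for a.e. $z$. Locally in $S$ the integrand is supported in a compact subset of $C$, on which $m$ is integrable. So $J$ is locally Lipschitz and can be differentiated under the integral sign. Its gradient vanishes a.e. on its zero set. At almost every favorable $S$, therefore,
$$\begin{aligned}0&=\iint\{m_1(\tau)+m_2(r)\}\{-\tau h'(\tau)\,k\,\partial_ix_0+h(\tau)(\tau+x_0)\,\partial_ik\}\,d\tau\,dr\\
&=-\int m_1\,(\tau h)'\,d\tau\int k\,\partial_ix_0\,dr+\int\tau h\,d\tau\int m_2\,\partial_ik\,dr .\end{aligned}$$
By using countable dense families, we may take the exceptional set of $S$ to be the same for all $h$ and $k$.

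Since $x_0$ is not affine, we can choose $i$ and $k$ with $\int k\,\partial_ix_0\ne0$. Varying $h$ then gives $\tau m_1'=\kappa-\lambda\tau$ as distributions, for some constants $\kappa$ and $\lambda$. Thus $m$ satisfies the hypothesis of Lemma 3.4. As $C$ is not a half-space, $m$ is affine, and so $m(z)=Az$. This proves (E). ∎

The first lemma follows the Fourier approach of Bondesson (1975).

**Lemma 3.2.** *Put $\Phi(\omega)=E[e^{i\omega\cdot T}\mid R]$ and $e^*=\varepsilon_0-E[\varepsilon_0\mid R]-\eta T$.*

*(a) If a BUP exists, then for every $\omega$, $E[e^*e^{i\omega\cdot T}\mid R]$ is a constant multiple of $\Phi(\omega)$.*

*(b) If $E[T_je^{i\omega\cdot T}\mid R]$ is a constant multiple of $\Phi(\omega)$ for every $j$ and $\omega$, then*
$$E[e^{i\omega\cdot T}\mid R]=\phi(\omega)\qquad(\omega\in\Omega). \tag{3.1}$$
*In particular, (3.1) holds if $\xi$ is favorable.*

*(c) If a BUP exists and $T$ is independent of $R$, then $m(\varepsilon)=m_1(T)+m_2(R)$ with square integrable summands.*

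*Proof.* If $\delta$ is a BUP, so is $\delta(\cdot+\xi b)-\eta b$ for each $b$. By uniqueness, $d(z)=\delta(z)-\eta\Lambda z$ satisfies $d(\varepsilon+\xi b)=d(\varepsilon)$ a.s. for each $b$. By Fubini's theorem, $d(\varepsilon)$ is a.s. a function of $R$. Centered functions of $R$ lie in $\mathcal H$, so (2.2) and unbiasedness identify this function as $E[\varepsilon_0-\eta V\mid R]$. Hence $Y-\delta=e^*$ when $\beta=0$.

Let $k(R)$ be square integrable with $E[\Phi(\omega)k(R)]=0$. The real and imaginary parts of $e^{i\omega\cdot\tilde\beta}k(R)$ lie in $\mathcal H$, so $E[e^*e^{i\omega\cdot T}k(R)]=0$. This proves (a).

As a map into $L_2$, $\Phi$ is continuously differentiable. The hypothesis of (b) says that $\partial_j\Phi=\lambda_j(\omega)\Phi$ for scalars $\lambda_j(\omega)$. Taking expectations gives $\partial_j\phi=\lambda_j\phi$. So $\Phi/\phi$ is constant on $\Omega$, and it equals $1$ at the origin. For favorable $\xi$, the hypothesis follows by applying (a) to different $\eta$ and subtracting.

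Under the hypothesis of (c), $h(\tilde\beta)k(R)\in\mathcal H$ whenever $h$ and $k$ are bounded and $Ek(R)=0$. By (2.2), $E[e^*\mid T,R]$ is then a function of $T$ alone, which is the assertion. ∎

The next lemma is the main step.

**Lemma 3.3.** *Suppose $f$ is bounded. For almost every favorable $\xi$, $T$ is independent of $R$, and either $T$ is normal, or $p=1$ and one of $\pm T$ is a centered gamma variable.*

*Proof.* Reparametrizing $\beta$ changes neither the hypothesis nor the conclusion. So we may take $\xi=\binom{I}{-S}$, where $S$ is an $(n-p)\times p$ matrix, and argue for almost every $S$. For $z=(x,y)\in\mathbb R^p\times\mathbb R^{n-p}$, take $\Lambda z=x$ and $\Pi z=y+Sx$. Then $\Omega$ does not depend on $S$. Define
$$F_\omega(r)=\int e^{i\omega\cdot x}f(x,r-Sx)\,dx,\qquad N_\omega(r)=\rho(r)e^{i\omega\cdot u(r)},$$
with $u=0$ where $\rho=0$. Equation (3.1) reads
$$F_\omega=\phi(\omega)N_\omega\qquad(\omega\in\Omega). \tag{3.2}$$
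The set $\mathcal S$ of matrices satisfying (3.2) is measurable, and it contains the favorable ones. We prove the conclusion for almost every $S\in\mathcal S$.

Let $H^{\pm1/2}$ be the Sobolev spaces on $\mathbb R^{n-p}$ with squared norms $\int(1+|\nu|)^{\pm1}|\hat g(\nu)|^2d\nu$, where $\hat g(\nu)=\int e^{i\nu\cdot r}g(r)\,dr$. Let $\langle\cdot,\cdot\rangle$ be their bilinear pairing, which extends the integral of a product. Multiplication by a bounded Lipschitz function is continuous on $H^{1/2}$. Write $\partial=\partial/\partial r_1$ and $\Delta_tg=g(\cdot+te_1)-g$. For $g\in H^{1/2}$, dominated convergence on the Fourier side gives, as $t\downarrow0$,
$$\|\Delta_tg\|_2^2=o(t),\qquad \Delta_tg/t\to\partial g\ \text{ in }H^{-1/2}. \tag{3.3}$$

*Step 1: half a derivative.* Fix $j\le p$. Put $G_\omega=\partial F_\omega/\partial\omega_j$, and let $F^s_\omega$ be $F_\omega$ computed with $s$ added to the $(1,j)$ entry of $S$. We claim that for almost every $S\in\mathcal S$ there is a sequence $s\downarrow0$ along which the perturbed matrix lies in $\mathcal S$ and, for all rational $\omega$,
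$$F_\omega,G_\omega\in H^{1/2},\qquad\|F^s_\omega-F_\omega\|_2^2=o(s),\qquad\frac{F^s_\omega-F_\omega}{s}\to i\partial G_\omega\ \text{ in }H^{-1/2}. \tag{3.4}$$

Let $\hat f$ be the characteristic function of $\varepsilon$. Then
$$\hat F^s_\omega(\nu)=\hat f(\omega+S^T\nu+s\nu_1e_j,\ \nu).$$
Since $\hat f$ has bounded derivatives up to order two, the frequencies $|\nu|\le1$ satisfy all three requirements. For $|\nu|>1$, a bounded set $\mathcal B$ of matrices and any $g\ge0$, we have
$$\int_{\mathcal B}g(\omega+S^T\nu)\,dS\le c_{\mathcal B}|\nu|^{-p}\int_{\mathbb R^p}g\le c_{\mathcal B}|\nu|^{-1}\int_{\mathbb R^p}g. \tag{3.5}$$
To see this, rotate $\nu$ onto the first axis and integrate over the first row of $S$.

Boundedness of $f$ gives $\int(1+|z|^2)f^2<\infty$. By Plancherel's theorem,
$$M(\nu)=\|\hat f(\cdot,\nu)\|_2^2+\|\partial_j\hat f(\cdot,\nu)\|_2^2$$
is integrable. The difference $D_{s,\nu}=\hat f(\cdot+s\nu_1e_j,\nu)-\hat f(\cdot,\nu)$ satisfies $\|D_{s,\nu}\|_2^2\le4\min(1,s^2|\nu|^2)M(\nu)$.

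Now take the contributions of $|\nu|>1$ to
$$\|F_\omega\|_{H^{1/2}}^2+\|G_\omega\|_{H^{1/2}}^2,\qquad s^{-1}\|F^s_\omega-F_\omega\|_2^2,\qquad\|s^{-1}(F^s_\omega-F_\omega)-i\partial G_\omega\|_{H^{-1/2}}^2,$$
and integrate them over $S\in\mathcal B$. By (3.5), the results are at most constant multiples of
$$\int M\,d\nu,\qquad\int\frac{\min(1,s^2|\nu|^2)}{s|\nu|}M\,d\nu,\qquad\int|\nu|^{-2}\|s^{-1}D_{s,\nu}-\nu_1\partial_j\hat f(\cdot,\nu)\|_2^2\,d\nu .$$
The first is finite. The other two tend to zero, since their integrands tend to zero a.e. and are bounded by a multiple of $M$. Also, translates of $1_{\mathcal S}$ converge to $1_{\mathcal S}$ locally in $L_1$. A diagonal subsequence makes all these convergences hold for almost every $S$. This proves the claim.

Fix $S\in\mathcal S$ for which the claim holds for every $j$. In Steps 2 and 3, $\omega$ and $\omega\pm\alpha$ are rational points of $\Omega$; then $\alpha\in\Omega$ also. We use the fact that a function on these points whose second differences $g(\omega+\alpha)+g(\omega-\alpha)-2g(\omega)$ all vanish is the restriction of an affine function.

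*Step 2: two affine functions.* Put $\psi_j=\partial_j\phi/\phi$. By (3.2),
$$G_\omega=\phi(\omega)\{iu_j+\psi_j(\omega)\}N_\omega . \tag{3.6}$$
So $N_\omega$ and $u_jN_\omega$ belong to $H^{1/2}$. In particular $\rho=N_0\in L_2$. Let $\zeta(r)=\arctan r_1-c$, with $c$ chosen so that $\int\zeta\rho^2=0$. Define
$$Q(\omega)=\langle\partial N_\omega,\zeta N_{-\omega}\rangle,\qquad P(\omega)=\langle\partial(u_jN_\omega),\zeta N_{-\omega}\rangle .$$

We show that both are affine. Let $g=\rho$ for $Q$ and $g=\rho u_j$ for $P$, and put $g^t=g(\cdot+te_1)$. By (3.3), the function in question is the limit of
$$t^{-1}\int\zeta\rho\,\{g^te^{i\omega\cdot\Delta_tu}-g\}\,dr.$$
The second difference of this expression has modulus at most $\|\zeta\|_\infty t^{-1}\int\rho|g^t|\theta^2$, where $\theta=|e^{i\alpha\cdot\Delta_tu}-1|$. Now
$$\rho\theta\le|\Delta_tN_\alpha|+|\Delta_t\rho|,\qquad|g^t|\theta\le|\Delta_t(ge^{i\alpha\cdot u})|+|\Delta_tg|.$$
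By (3.3), each right side has $L_2$ norm $o(\sqrt t)$. So the second difference vanishes in the limit.

Next, $Q(0)=\langle\partial\rho,\zeta\rho\rangle=-\frac12\int\rho^2\partial\zeta<0$; the integration by parts extends from smooth functions to $H^{1/2}$ by density. Also $Q(-\omega)=\overline{Q(\omega)}$. Hence
$$Q(\omega)=Q(0)(1-ib\cdot\omega)$$
for some $b\in\mathbb R^p$, which does not depend on $j$.

*Step 3: differentiating in $S$.* On $\{\rho>0\}$ put $d_\omega=(F^s_\omega-F_\omega)/F_\omega$. Both $S$ and the perturbed matrix satisfy (3.2), so
$$(1+d_{\omega+\alpha})(1+d_{\omega-\alpha})=c_s(1+d_\omega)^2, \tag{3.7}$$
where $c_s$ does not depend on $r$. By (3.4), $\int\rho^2|d_\omega|^2=o(s)$, and likewise at $\omega\pm\alpha$. Integrating (3.7) against $\rho^2$ shows that $c_s\to1$.

Now integrate (3.7) against $\zeta\rho^2/s$. The constant terms vanish by the choice of $\zeta$, and the quadratic terms tend to zero. For the linear terms, (3.4) and (3.6) give
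$$\frac1s\int\zeta\rho^2d_\omega=\frac1{\phi(\omega)}\Big\langle\frac{F^s_\omega-F_\omega}s,\ \zeta N_{-\omega}\Big\rangle\longrightarrow-P(\omega)+i\psi_j(\omega)Q(\omega).$$
Hence $-P+i\psi_jQ$ has vanishing second differences. By Step 2, $\psi_jQ$ is affine.

*Step 4: the law of $T$.* The last conclusion holds for each $j$. At the origin, $\log\phi$ has gradient $0$ and Hessian $-\Sigma$. By continuity, throughout $\Omega$,
$$\nabla\log\phi(\omega)=-\frac{\Sigma\omega}{1-ib\cdot\omega}. \tag{3.8}$$
If $b=0$, then $\phi$ agrees on $\Omega$ with a normal characteristic function.

If $b\ne0$, symmetry of the Hessian in (3.8) forces $\Sigma\omega$ to be parallel to $b$ for all $\omega$. Since $\Sigma$ is nonsingular, $p=1$. Then $\phi(\omega)=(1-ib\omega)^{-k}e^{-ikb\omega}$ with $k=\Sigma/b^2$. This is the characteristic function of $b$ times a centered gamma variable of shape $k$.

A characteristic function that agrees near the origin with a normal or gamma one agrees with it everywhere, because these laws are determined by their moments. By (3.1), the conditional law of $T$ given $R$ is therefore almost surely this fixed law. ∎

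**Lemma 3.4.** *Let $C$ be an upper set, $\mathcal V\subset\Gamma$ a non-null set, and $\ell$ a measurable real function on $C$. Suppose that for each $v\in\mathcal V$ there are constants $\kappa_v,\lambda_v$ such that $\ell-\kappa_v\log\tau_v+\lambda_v\tau_v$ is a.e. constant on almost every line parallel to $v$. Then $\ell$ is a.e. equal to an affine function plus $\kappa\log\tau_v$, and $\kappa=0$ unless $C$ is a half-space.*

*Proof.* Use a basis from $\mathcal V$ as coordinate axes. Adding increments along the axes shows that $\ell$ agrees a.e. with a locally Lipschitz function whose partial derivatives are continuous. So we may take $\ell$ to be continuously differentiable, and then
$$v\cdot\nabla\ell=\kappa_v/\tau_v-\lambda_v\qquad(v\in\mathcal V).$$
By (2.3), applied to the basis vectors, there is a vector $a$ with $\nabla\ell(z+tw)=-a+O(1/t)$ as $t\to\infty$, uniformly for $w$ in compact subsets of $\Gamma$. It follows that $\lambda_v=a\cdot v$ for all $v\in\mathcal V$. Thus $g(z)=\ell(z)+a\cdot z$ satisfies
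$$g(z+tv)=g(z)+\kappa_v\log(1+t/\tau_v(z))\qquad(t>-\tau_v(z)). \tag{3.9}$$
The gradient estimate shows that $g(z+tv)-g(z+tv')$ stays bounded as $t\to\infty$. So all the $\kappa_v$ have a common value $\kappa$.

If $\kappa=0$, then $g$ is constant. Otherwise (3.9) shows that $e^{g/\kappa}$ is affine along every direction in $\mathcal V$. It is then locally a polynomial with zero Hessian, and so it is affine on the connected set $C$. This affine function is positive on $C$, and by (3.9) it vanishes on the boundary of $C$. Hence $C$ is a half-space and $e^{g/\kappa}$ is proportional to $\tau_v$. ∎

The theorem yields a converse to Cox's Gaussian result, and also a result on estimation.

**Corollary 3.5.** *(a) Fix $p$, and let $\varepsilon$ be a centered $L_2$ process on an infinite index set, with bounded finite dimensional densities. A BUP exists for every drift of rank $p$, every design of $n>p$ distinct sites and every further site if and only if the process is Gaussian.*

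*(b) Let $f$ be bounded. Every coordinate of $\beta$ has a UMVUE for a non-null set of $\xi$ if and only if $f$ is normal, or $p=1$ and $f$ is as in (E). For any other bounded $f$, almost no $\xi$ admits a complete sufficient statistic.*

*Proof.* In case (E), $\Gamma\subset\{v:a\cdot v>0\}$. If $\Gamma\cup(-\Gamma)$ had full measure, then $\Gamma$, and hence $C$, would be a half-space, which we have excluded. So if all $\xi$ are favorable, (G) holds. This gives necessity in (a), and sufficiency is Cox's theorem. For (b), take $\varepsilon_0=0$ in Theorem 3.1 and use the Lehmann–Scheffé theorem. ∎

## 4. A RESULT FOR STATIONARY PROCESSES WITH CONSTANT MEAN

The null set in Theorem 3.1 can contain the constant drift. For example, if the errors are centered logarithms of i.i.d. gamma variables, then $\sum e^{X_i}$ is complete and sufficient, and a BUP exists. We show that no such exception occurs in the usual model with Gaussian measurement error.

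Let $Z(t)=\beta+U(t)+W(t)$ on $\mathbb R^d$ or $\mathbb Z^d$. The $W(t)$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of $U$. The signal $U$ is strictly stationary, centered and square integrable. We assume it is mixing: for every finite set $D$, the pair $(U_D,U_{D+h})$ converges in law to two independent copies of $U_D$ as $|h|\to\infty$.

**Theorem 4.1.** *A BUP of $Z(s)$ exists for every finite design $D$ and every $s\notin D$ if and only if $U$ is Gaussian.*

*Proof.* Sufficiency is Cox's theorem. For necessity, fix $D$ with at least two sites and put $\varepsilon=U_D+W_D$. Let $\Lambda$ be the average, and let $\Pi$ give orthonormal coordinates on the space of contrasts.

Let $f_W$ be the density of $W_D$. For prediction at $s$,
$$m(z)=E[U(s)f_W(z-U_D)]/f(z).$$
By mixing and uniform integrability, this tends to zero for each $z$ as $|s|\to\infty$. Since $m(\varepsilon)$ is bounded in $L_2$, it tends to zero in $L_1$. Passing to the limit in Lemma 3.2(a) gives the hypothesis of Lemma 3.2(b). So (3.1) holds on the interval $\omega^2<1/\mathrm{Var}\,Z(0)$, which does not depend on $D$.

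We next show that $u$ is affine. We have $R=\Pi U_D+\Pi W_D$, and $\Pi W_D$ is normal and independent of $(V,\Pi U_D)$. Bayes' formula gives conditional laws that are continuous in $r$, so (3.1) holds at every $r$. Along a line $r=r_0+tw$, the conditional law of $(V,\Pi U_D)$ is the law at $r_0$ tilted by $e^{t\Theta}$, where $\Theta=w\cdot\Pi U_D/\sigma^2$. Put
$$M_\omega(t)=E[e^{i\omega V+t\Theta}\mid R=r_0].$$
The normal factor in Bayes' formula makes $M_\omega$ entire, with $|M_\omega(t)|\le ce^{c|t|^2}$. Write $u(t)$ for $u(r_0+tw)$. For real $t$, (3.1) says that $M_\omega(t)=\phi(\omega)e^{i\omega u(t)}M_0(t)$. Hence
$$i\omega u'=M_\omega'/M_\omega-M_0'/M_0 .$$

Thus $u'$ extends meromorphically, with at most simple poles. At a pole, $i\omega$ times the residue would be an integer for all small $\omega$, which is impossible. So $M_\omega$ and $M_0$ have the same zeros, with the same multiplicities. By Hadamard's factorization theorem, $u(t)$ is a polynomial of degree at most two.

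Under the tilted law, $V$ has variance $\Sigma$ by (3.1), $\Theta$ has variance $(\log M_0)''(t)$, and their covariance is $u'(t)$. Therefore $u'(t)^2\le\Sigma(\log M_0)''(t)$. If $u'$ were not constant, $\log M_0$ would grow at least like $t^4$, contrary to the bound on $M_0$. So $u$ is affine on every line, and hence affine.

It follows that $T=\pi_D\cdot\varepsilon$ is linear. It is uncorrelated with all contrasts, so $\pi_D=K^{-1}\mathbf 1/(\mathbf 1^TK^{-1}\mathbf 1)$. Let $\hat f_D$ be the characteristic function of $\varepsilon$. For $\omega$ in the interval above and $\nu\perp\mathbf 1$, (3.1) gives
$$\hat f_D(\omega\pi_D+\nu)=\hat f_D(\omega\pi_D)\,\hat f_D(\nu). \tag{4.1}$$

Now let $D$ be any nonempty finite set, and apply (4.1) to $D\cup(D+h)$ with $\nu=(\theta\pi_D,-\theta\pi_D)$. As $|h|\to\infty$, the covariance matrix becomes block diagonal and the weights tend to $(\pi_D,\pi_D)/2$. With $\phi(\omega)=\hat f_D(\omega\pi_D)$, the limit is
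$$\phi(\omega/2+\theta)\,\phi(\omega/2-\theta)=\phi(\omega/2)^2\,\phi(\theta)\,\phi(-\theta).$$
This is a local form of the Kac–Bernstein equation. Taking logarithms and differentiating twice at $\theta=0$ shows that $(\log\phi)''$ is constant near the origin. As at the end of Lemma 3.3, $T$ is then normal and independent of the contrasts, so (4.1) holds for all $\omega$.

Consequently $\chi_D(y)=\hat f_D(y)e^{y^TKy/2}$ is unchanged when a multiple of $\pi_D$ is added to $y$. Since $\pi_D\ne0$, we can make one coordinate of $y$ zero in this way. Induction on the size of $D$ gives $\chi_D\equiv1$. So $U+W$ is Gaussian, and dividing characteristic functions shows that $U$ is Gaussian. ∎

## 5. A RESULT FOR TRANSFORMED GAUSSIAN PROCESSES

Let $(X,Y)$ in (2.1) be nonsingular normal. Let the target be $g(Y)$, where $g$ is not a.e. constant and $E_\beta|g(Y)|<\infty$ for all $\beta$. For a positive weight $w$, consider the risk $E_\beta[w(X)(\delta(X)-g(Y))^2]$. Cox (2004) found a best unbiased predictor for $g=\exp$ and $w=e^{-AX}$. De Oliveira (2006) improved on lognormal kriging under the unweighted loss by allowing bias.

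We exclude two degenerate situations by assuming that $\eta\ne A\xi$ and that $A(X-\xi\hat\beta)$ is not identically zero.

**Theorem 5.1.** *Suppose an unbiased predictor of $g(Y)$ has finite weighted risk, and minimizes it among unbiased predictors, for every $\beta$. Then $g$ is a.e. affine or of the form $c_0+c_1e^{\lambda y}$. Moreover $w(X)e^{\lambda AX}$ is a.s. a function of $\hat\beta$, with $\lambda=0$ in the affine case. In particular, under unweighted squared error only affine $g$ admit a BUP.*

*Proof.* Let $\delta$ be the predictor. We have $E_\beta[g(Y)\mid X]=\bar g(AX+b)$, where $b=(\eta-A\xi)\beta$ and the smooth function $\bar g$ is the convolution of $g$ with the $N(0,\mathrm{Var}[Y\mid X])$ density. As $\beta$ varies, $b$ takes every real value.

Perturb $\delta$ by bounded statistics $h$ that vanish outside $\{w\le k\}$ and satisfy $E[h\mid\hat\beta]=0$. Optimality shows that $w(X)\{\bar g(AX+b)-\delta(X)\}$ is orthogonal to all of them. So it is a function of $\hat\beta$ on each set $\{w\le k\}$, and hence almost everywhere. Subtracting the case $b=0$ gives
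$$w(X)\{\bar g(AX+b)-\bar g(AX)\}=v_b(\hat\beta) \tag{5.1}$$
for some functions $v_b$.

Given $\hat\beta$, the variable $AX$ has a nondegenerate normal law. Thus the continuous functions $\bar g(\cdot+b)-\bar g$ are all proportional to one another. Their span is one dimensional, is invariant under translation, and contains $\bar g'$. Hence $\bar g'(y)=ce^{\lambda y}$. By completeness of the normal location family, $g$ has the stated form. The assertion about $w$ follows from (5.1). ∎

**Remark.** The error law has been taken as known throughout, including its scale. If the scale is unknown there are fewer unbiased competitors, and our necessity results do not cover that problem. Boundedness of $f$ was used only to obtain $\int(1+|z|^2)f^2<\infty$, and Theorem 3.1 holds under that weaker condition. We do not know whether it holds for every density with finite second moments.
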